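# A SHORT PROOF THAT SADDLE-POINT EXPLORATION TERMINATES AT A SADDLE-POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that saddle-point exploration (SPE), a recently proposed Q-learning algorithm for zero-sum Markov turn games, terminates at a saddle-point. For deterministic games the argument has two steps: every failed test changes the Q-table, and the table can change only a bounded number of times. The first step rests on one telescoping inequality, which also proves that restricted fixed points yield saddle-points. For stochastic games, the second step is replaced by the convergence of a scalar running average. The proof needs no classification of recurrent states, no contraction norm, and no stochastic approximation theorem. Two hypotheses for stochastic games are stated in the form that the original proofs use, and counterexamples show that their weaker literal wording does not suffice.

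## 1 INTRODUCTION

We consider the SPE algorithm of Anonymous (n.d.), which we call *the source*. Given a finite two-player zero-sum turn game with payoffs $J_1=-J_2$, SPE seeks policies that attain the security values

$$v_1:=\max_{\pi_1}\min_{\pi_2}J_1(\pi_1,\pi_2),\qquad v_2:=\max_{\pi_2}\min_{\pi_1}J_2(\pi_1,\pi_2).\tag{1}$$

It tests the greedy policies of a Q-table against best responses. When the test fails, it trains the table on the samples that the test produced.

The main result of the source is that this procedure stops at a saddle-point: its Theorem 3 treats deterministic games and its Theorem 4 stochastic games. Both rest on its Theorem 2, the restricted fixed-point condition. We prove all three and keep their numbers. Theorem 1 of the source is a special case of Theorem 2.

Our first contribution is a direct proof of Theorem 3. The source classifies states as recurrent or transient, orders the transient ones, constructs a limiting table, selects a policy pair that recurs infinitely often, and identifies the limit as a restricted fixed point. We look at a single round instead. If that round leaves the table unchanged, then the Bellman equation holds on everything it sampled, so its test has already succeeded. Counting changes finishes the proof and also bounds the number of rounds.

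The second contribution is an elementary proof of Theorem 4. The source builds a weighted norm from a lemma of Tseng (1990), proves that a restricted Bellman operator is a contraction, conditions on the set of pairs sampled infinitely often, and invokes the asynchronous convergence theorem of Tsitsiklis (1994). We replace these four steps by one scalar recursion. The only outside facts used are that an $L^2$-bounded martingale converges almost surely, and that almost surely only finitely many events occur if their probabilities are summable (Williams, 1991).

### RELATED WORK

The closest *analysis of Q-learning in turn games*, apart from the source, is by Anderson et al. (2025). They verify saddle-points by telescoping, also on invariant subsets of states. They also prove finite convergence in deterministic games by backward induction, assuming full exploration. We know of no proof of the SPE theorems other than that of the source.

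*Telescoping Bellman residuals* is standard. It underlies the performance-difference lemma of Kakade & Langford (2002) and the analysis of exploiters by Jin et al. (2022). Our Lemma 1 is a version of it, so our proof of Theorem 2 shortens the known argument without changing its idea.

The principle that *an unsuccessful search must revise some value* comes from heuristic search (Korf, 1990; Barto et al., 1995), most explicitly from the find-and-revise scheme of Bonet & Geffner (2003; 2006). Those methods start from admissible heuristics. SPE starts from zero and its entries move in both directions, so we count revisions by depth.

*Elementary convergence proofs for Q-learning* under full exploration include those of Watkins & Dayan (1992) and Regehr & Ayoub (2021). Belomestny et al. (2026) present a martingale proof. Arguing one horizon at a time appears in De Asis et al. (2020), and absorbing the tail of the noise into the iterate is a standard device (Kushner & Yin, 2003). Our Lemma 3 combines these last two ideas without assuming that every pair is explored.

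## 2 ZERO-SUM TURN MARKOV GAMES

The sets of states $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$, actions $\mathcal A$, and rewards are finite, and $R$ is the largest absolute reward. At $s_t\in\mathcal S_i$, player $\mathsf P_i$ picks $a_t$. Then $(s_{t+1},r_{t+1})$ is drawn from $p(\cdot\mid s_t,a_t)$, and the opponent pays $r_{t+1}$ to $\mathsf P_i$. Set $\operatorname{sgn}_i=1$ on $\mathcal S_i$ and $\operatorname{sgn}_i=-1$ elsewhere. We allow each state its own nonempty set of available actions, over which all maxima are taken.

The initial state $s_0$ is fixed. We discard states unreachable from it, since they affect neither payoffs nor updates at other states. The game is *deterministic* if each $p(\cdot\mid s,a)$ is a point mass. It *terminates in finite time* if, for some $T\ge1$, almost surely $r_t=0$ for all $t\ge T$, whatever the actions. The same then holds from every initial state.

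### 2.1 Policies and saddle-points

A policy is a map $\pi_i:\mathcal S_i\to\mathcal A$. A pair $\pi=(\pi_1,\pi_2)$ has payoffs $J_i(\pi):=\sum_{t\ge0}\mathrm E_\pi[\operatorname{sgn}_i(s_t)r_{t+1}]$, taken to be well defined as in the source. Its *best-response values* and its *gap* are

$$b_1(\pi):=\max_{\pi_1'}J_1(\pi_1',\pi_2),\qquad b_2(\pi):=\max_{\pi_2'}J_2(\pi_1,\pi_2'),\qquad \operatorname{gap}(\pi):=b_1(\pi)+b_2(\pi).$$

The pair is an *$\epsilon$-saddle-point* if $J_i(\pi)\ge b_i(\pi)-\epsilon$ for both $i$, and a *saddle-point* if this holds with $\epsilon=0$.

Write $\mathsf P_j$ for the opponent of $\mathsf P_i$. The worst-case payoff of $\pi_i$ is $-b_j(\pi)$, and $\pi_i$ is a *security policy* if this equals $v_i$. The definitions give

$$J_i(\pi),\ v_i\ \in\ [-b_j(\pi),\,b_i(\pi)].\tag{2}$$

This interval has length $\operatorname{gap}(\pi)$, so every pair $\pi$ is a $\operatorname{gap}(\pi)$-saddle-point.

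### 2.2 Q-learning and Bellman residuals

For a table $Q:\mathcal S\times\mathcal A\to\mathbb R$, let $V(s):=\max_aQ(s,a)$. A policy pair is *greedy* if it always picks a maximizing action. A sample $(s,a,s',r)$ has *target*

$$Y:=r+\operatorname{sgn}_1(s)\operatorname{sgn}_1(s')V(s'),$$

and the *residual* of $Q$ is $\Delta_Q(s,a):=\mathrm E[Y\mid s,a]-Q(s,a)$.

Q-learning starts from $Q^0=0$. If sample $k$ is taken at $(s,a)$ and has target $Y_k$ under $Q^k$, only that entry is updated:

$$Q^{k+1}(s,a)=(1-\alpha_k)Q^k(s,a)+\alpha_kY_k,\qquad\alpha_k\in(0,1].\tag{3}$$

Let $\alpha_k(s,a)$ equal $\alpha_k$ at the sampled pair and zero elsewhere. As usual, the outcome of sample $k$ has law $p(\cdot\mid s,a)$ given the history $\mathcal F_k$. This history includes all earlier updates and the current choice of $(s,a)$ and $\alpha_k$.

## 3 RESTRICTED FIXED POINT

The *frozen game* $G_i(\pi)$ is obtained by leaving $\mathsf P_j$ only the action $\pi_j(s)$ at each $s\in\mathcal S_j$. It is again a turn game, and its security value for $\mathsf P_i$ is $b_i(\pi)$.

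A state-action pair is *reachable* in a game if it occurs with positive probability, from $s_0$, under some policies of that game. Let $\mathcal Z_\pi$ be the set of pairs reachable in $G_1(\pi)$ or $G_2(\pi)$, and let $\mathcal S_\pi$ be the set of their states. The source calls $Q$, with greedy pair $\pi$, a *restricted fixed point* if $\Delta_Q=0$ on $\mathcal S_\pi\times\mathcal A$. We need this only on the subset $\mathcal Z_\pi$.

**Theorem 2** (Restricted fixed points). *Let $\pi$ be greedy for $Q$, with $\Delta_Q=0$ on $\mathcal Z_\pi$. Suppose that, under every policy pair,*

$$\mathrm E[\operatorname{sgn}_1(s_t)V(s_t)]\to0\quad\text{as }t\to\infty.\tag{4}$$

*Then $\pi$ is a saddle-point consisting of security policies, and $J_i(\pi)=v_i=\operatorname{sgn}_i(s_0)V(s_0)$.* □

The proof is in Appendix A.1 and does not require finite termination. In place of (4), the source assumes that $V$ is "absolutely summable." Condition (4) follows whether this means $\sum_t\mathrm E|V(s_t)|<\infty$ or, as in the source's proof, $\sum_t|\mathrm E[\operatorname{sgn}_1(s_t)V(s_t)]|<\infty$. The literal reading $\sum_t|\mathrm E[V(s_t)]|<\infty$ also gives (4) in deterministic games. In stochastic games it makes the statement false (Example 1 in Appendix A.4).

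## 4 SADDLE-POINT EXPLORATION (SPE) ALGORITHM

In our notation, the algorithm of the source reads as follows.

**Algorithm 1** (SPE). Start from $Q=0$ and repeat the following *round*.

1. Optionally, draw finitely many samples by any rule.
2. Choose a pair $\pi$ that is greedy for $Q$.
3. For each $i$, run Q-learning in $G_i(\pi)$ on a fresh zero table $Q_i$ until an exit rule is met. Set $\hat b_i:=\operatorname{sgn}_i(s_0)\max_aQ_i(s_0,a)$.
4. If $\hat b_1+\hat b_2\le\eta$, stop and return $\pi$.
5. Update $Q$ by (3) with every sample from Steps 1 and 3.

The *inner loops* in Step 3 are single-player problems. At a state of the frozen player, the maximum in the target is over the one available action.

### 4.1 Deterministic games

All step sizes equal one here. Following the source, an inner loop exits once every reachable pair of its frozen game has been sampled since its table last changed.

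**Assumption 1** (Exploration). An inner loop that never exits samples every reachable pair of its frozen game infinitely often. □

**Theorem 3** (SPE for deterministic games). *Consider a deterministic game that terminates in finite time. Use unit step sizes and $\eta\ge0$, and let Assumption 1 hold. Then every inner loop exits, and in every round*

$$-\hat b_j\le v_i\le\hat b_i,\qquad i=1,2.\tag{5}$$

*The algorithm stops within $N+1$ rounds, where $N:=|\mathcal S|\sum_{t=1}^T|\mathcal A|^t$. When it stops, the bounds in (5) differ by at most $\eta$ and $\pi$ is an $\eta$-saddle-point. If $\eta=0$, then $\hat b_1=J_1(\pi)=v_1=-v_2$ is the value of the game.* □

The proof, in Appendix A.2, shows that a table can change at most $N$ times. This one fact ends both the inner loops and the outer loop. The bound is crude; the source asserts only finiteness.

### 4.2 Stochastic games

Call a round *accurate* if $|\hat b_i-b_i(\pi)|\le\epsilon$ for both $i$.

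**Assumption 2** (Accuracy). Each inner loop uses finitely many samples. If round $\ell$ is reached, it is accurate with probability at least $1-\delta_\ell$, where $\sum_\ell\delta_\ell\le\delta^\dagger<1$. □

**Assumption 3** (Step sizes). Almost surely, the updates of $Q$ satisfy:

1. $\sum_k\alpha_k(s,a)=\infty$ for all $(s,a)\in\mathcal Z_\pi$, whenever $\pi$ is tested infinitely often;
2. $\sum_k\alpha_k^2<\infty$. □

**Theorem 4** (SPE for stochastic games). *Consider a game that terminates in finite time. Let $\eta>2\epsilon$, and let Assumptions 2 and 3 hold. In round $\ell$, with probability at least $1-\delta_\ell$,*

$$-\hat b_j-\epsilon\le v_i\le\hat b_i+\epsilon,\qquad i=1,2.\tag{6}$$

*The algorithm stops almost surely, and it returns a $(2\epsilon+\eta)$-saddle-point with probability at least $1-\delta^\dagger$.* □

The proof is in Appendix A.3. The source also assumes that the tests fail independently, which we do not need.

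The source's Assumption 3 imposes square-summability only on the sets $\mathcal S_\pi\times\mathcal A$ with $\pi$ tested infinitely often. When all samples come from plays of the frozen games, only finitely many fall outside these sets, and item 2 follows. For an arbitrary Step 1, the source's proof needs item 2 as well, through the hypothesis of its Lemma 2. Example 2 in Appendix A.4 shows that termination can fail without it.

## 5 CONCLUSIONS AND OUTLOOK

SPE terminates because its tests sample the pairs whose residuals control the gap, and Q-learning drives those residuals to zero. Finite termination makes the second fact an induction on time. Our bound on the number of rounds is exponential in $T$ and holds for every order of updates. We have not determined how much a well-chosen order improves it.

## 6 REPRODUCIBILITY STATEMENT

Appendices A.1–A.3 contain the complete proofs and use no result of the source. Appendix A.4 only justifies the wording of two hypotheses. No computation is involved.

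## REFERENCES

Sean Anderson, Chris Darken, and João P. Hespanha. Zero-sum turn games using Q-learning: finite computation with security guarantees. arXiv:2509.13585, 2025.

Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under double-blind review, n.d.

Andrew G. Barto, Steven J. Bradtke, and Satinder P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

Denis Belomestny, Alexander Gasnikov, Egor Gladin, Alexey Naumov, Artemy Rubtsov, Yuri Sapronov, Daniil Tiapkin, and Nikita Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

Blai Bonet and Héctor Geffner. Faster heuristic search algorithms for planning with uncertainty and full feedback. In *Proc. IJCAI*, 2003.

Blai Bonet and Héctor Geffner. Learning depth-first search: A unified approach to heuristic search in deterministic and non-deterministic settings, and its application to MDPs. In *Proc. ICAPS*, 2006.

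Kristopher De Asis, Alan Chan, Silviu Pitis, Richard S. Sutton, and Daniel Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In *Proc. AAAI*, 2020. arXiv:1909.03906.

Chi Jin, Qinghua Liu, and Tiancheng Yu. The power of exploiter: Provable multi-agent RL in large state spaces. In *Proc. ICML*, 2022. arXiv:2106.03352.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *Proc. ICML*, 2002.

Richard E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42:189–211, 1990.

Harold J. Kushner and G. George Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

Matthew T. Regehr and Alex Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

Paul Tseng. Solving H-horizon, stationary Markov decision problems in time proportional to log(H). *Operations Research Letters*, 9(5):287–297, 1990.

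John N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

Christopher J. C. H. Watkins and Peter Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A TECHNICAL APPENDIX

### A.1 Proof of Theorem 2

**Lemma 1** (Telescoping). *Let $\pi$ be greedy for $Q$, with $|\Delta_Q|\le\rho$ on $\mathcal Z_\pi$. If $\mathsf P_i$ follows $\pi_i$, then for every opposing policy and every $n$,*

$$\mathrm E\Big[\sum_{t<n}\operatorname{sgn}_i(s_t)r_{t+1}+\operatorname{sgn}_i(s_n)V(s_n)\Big]\ge\operatorname{sgn}_i(s_0)V(s_0)-n\rho.$$

*Proof.* Almost surely $(s_t,a_t)\in\mathcal Z_\pi$, and

$$\begin{aligned}\mathrm E\big[\operatorname{sgn}_i(s_t)r_{t+1}+\operatorname{sgn}_i(s_{t+1})V(s_{t+1})\mid s_t,a_t\big]&=\operatorname{sgn}_i(s_t)\,(Q+\Delta_Q)(s_t,a_t)\\&\ge\operatorname{sgn}_i(s_t)V(s_t)-\rho.\end{aligned}$$

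The equality is the definition of $\Delta_Q$. The inequality holds because $Q(s_t,a_t)=V(s_t)$ when $\mathsf P_i$ moves, and $-Q(s_t,a_t)\ge-V(s_t)$ when the opponent moves. Take expectations and sum over $t<n$. ∎

*Proof of Theorem 2.* Let $n\to\infty$ in Lemma 1 with $\rho=0$. By (4), $-b_j(\pi)\ge\operatorname{sgn}_i(s_0)V(s_0)$. Exchanging the players gives $b_i(\pi)\le\operatorname{sgn}_i(s_0)V(s_0)$. So the interval in (2) is the single point $\operatorname{sgn}_i(s_0)V(s_0)$, which proves every claim. ∎

### A.2 Proof of Theorem 3

Consider any game that terminates in finite time, deterministic or not. Let $L_t$ be the set of states that can be occupied after $t$ moves from some state. Then $\mathcal S=L_0\supseteq L_1\supseteq\cdots$, successors of states in $L_t$ lie in $L_{t+1}$, and moves from $L_T$ pay zero. Every run of Q-learning satisfies

$$|Q^k(s,a)|\le(T-t)R\qquad\text{for }s\in L_t,\ 0\le t\le T.\tag{7}$$

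Indeed, if $Q^k$ obeys these bounds then so do its targets, and (3) is a convex combination. In particular, $Q^k=0$ on $L_T$, so (4) holds for every $Q^k$.

**Lemma 2** (Counting changes). *In a deterministic game that terminates in finite time, Q-learning with unit steps changes its table at most $N$ times, whatever the samples.*

*Proof.* An update sets an entry equal to its target. That entry cannot change again until its target does, which requires a change in one of the at most $|\mathcal A|$ entries at its successor state. If $c_t$ is the largest number of changes of an entry on $L_t$, we therefore have $c_T=0$ and $c_t\le1+|\mathcal A|c_{t+1}$. The total is at most $|\mathcal S||\mathcal A|c_0\le N$. ∎

*Proof of Theorem 3.* In this setting, an update at $(s,a)$ adds exactly the residual to that entry. So it changes nothing if and only if the residual there is zero.

*The tests are exact.* By Lemma 2 applied to $G_i(\pi)$, the table $Q_i$ eventually stops changing. By Assumption 1, the loop then exits. At exit, the residual of $Q_i$ in $G_i(\pi)$ vanishes at every reachable pair. Theorem 2 applied to $G_i(\pi)$ gives $\hat b_i=b_i(\pi)$. Step 4 thus checks whether $\operatorname{gap}(\pi)\le\eta$. Now (2) gives (5) and all claims about the returned pair.

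*Every failed test changes $Q$.* By the exit rule, Step 5 updates every pair in $\mathcal Z_\pi$. If no update in Step 5 changes $Q$, then $\Delta_Q=0$ on $\mathcal Z_\pi$. Theorem 2 gives $\operatorname{gap}(\pi)=0$, so the test would have succeeded. By Lemma 2, at most $N$ tests fail. ∎

### A.3 Proof of Theorem 4

If the algorithm stops, we set all later step sizes to zero, so that $Q^k$ is defined for every $k$.

**Lemma 3** (Vanishing residuals). *Suppose that the game terminates in finite time and that $\sum_k\alpha_k^2<\infty$ almost surely. Then, almost surely, $Q^k$ converges, and $\Delta_{Q^k}(s,a)\to0$ at every pair with $\sum_k\alpha_k(s,a)=\infty$.*

*Proof.* For a pair $(s,a)$, write $x_k:=Q^k(s,a)$ and $\beta_k:=\alpha_k(s,a)$. Let $y_k:=x_k+\Delta_{Q^k}(s,a)$ be its expected target. Then

$$x_{k+1}=(1-\beta_k)x_k+\beta_ky_k+\xi_k,\qquad\xi_k:=\beta_k(Y_k-y_k).$$

Here $\mathrm E[\xi_k\mid\mathcal F_k]=0$, and $|\xi_k|\le2TR\beta_k$ by (7). For each integer $m$, the martingale with increments $\xi_k\mathbf 1\{\sum_{l\le k}\beta_l^2\le m\}$ has second moment at most $(2TR)^2m$, so it converges almost surely. Almost surely, some $m$ makes all these indicators equal to one. Hence $\sum_k\xi_k$ converges almost surely.

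Fix an outcome on which this holds for all pairs. Put $e_k:=\sum_{l\ge k}\xi_l$, which tends to zero. Then $z_k:=x_k+e_k$ is a running average:

$$z_{k+1}=(1-\beta_k)z_k+\beta_k(y_k+e_k).\tag{8}$$

We prove the claims on $L_t$ by backward induction on $t$. On $L_T$ we have $x_k=y_k=0$. For $s\in L_t$ with $t<T$, the number $y_k$ is a fixed continuous function of the entries on $L_{t+1}$, so it has a limit $y$.

If $\sum_k\beta_k<\infty$, the increments of $z_k$ are $O(\beta_k)$, so $z_k$ and $x_k$ converge. If $\sum_k\beta_k=\infty$, iterating (8) gives, for $k>n$,

$$|z_k-y|\le|z_n-y|\prod_{l=n}^{k-1}(1-\beta_l)+\sup_{l\ge n}|y_l+e_l-y|.$$

Let $k\to\infty$ and then $n\to\infty$. This gives $x_k\to y$, and so $\Delta_{Q^k}(s,a)=y_k-x_k\to0$. ∎

*Proof of Theorem 4.* In an accurate round, (2) gives (6), and a successful test implies $\operatorname{gap}(\pi)\le\eta+2\epsilon$. By the union bound, all executed rounds are accurate with probability at least $1-\delta^\dagger$. It remains to prove termination.

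Let $\rho$ be the maximum of $|\Delta_Q|$ on $\mathcal Z_\pi$, for the table and pair tested in a round. Apply Lemma 1 with $n=T$, noting that $V(s_T)=0$ by (7). It gives $-b_j(\pi)\ge\operatorname{sgn}_i(s_0)V(s_0)-T\rho$. Adding over both players yields

$$\operatorname{gap}(\pi)\le2T\rho.\tag{9}$$

Almost surely, Assumption 3 and the conclusion of Lemma 3 hold, and by Borel–Cantelli only finitely many rounds are inaccurate. Suppose that such a run never stops. There are finitely many policy pairs, so eventually every tested pair is one that is tested infinitely often. Assumption 3 and Lemma 3 then give $\rho\to0$ along the rounds. By (9), every sufficiently late round has

$$\hat b_1+\hat b_2\le2T\rho+2\epsilon<\eta.$$

Its test succeeds, a contradiction. ∎

### A.4 Two examples concerning the hypotheses

Both examples use the actions *stop* and *go*. The states $d$ and $d'$ are absorbing and pay zero.

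**Example 1** (The sign in (4) matters). Let $s_0\in\mathcal S_1$ and $u\in\mathcal S_2$. At $s_0$, *stop* pays $1/2$ and leads to $d$. Every other move from $s_0$ or $u$ pays zero and leads to $s_0$ or $u$ with equal probability. The table

$$Q(s_0,\text{go})=1,\qquad Q(s_0,\text{stop})=\tfrac12,\qquad Q(u,\cdot)=-1,\qquad Q(d,\cdot)=0$$

has zero residual everywhere. From any state and under any policies, $s_0$ and $u$ are equally likely at each time $t\ge1$, so $\mathrm E[V(s_t)]=0$. Yet the greedy policy earns $0$, while stopping earns $1/2$. Thus $\sum_t|\mathrm E[V(s_t)]|<\infty$ cannot replace (4).

**Example 2** (Square-summability is needed outside the tested sets). Let $u$ belong to $\mathsf P_2$ and all other states to $\mathsf P_1$. The next state and the mover's reward are as follows.

| State | *stop* | *go* |
|---|---|---|
| $s_0$ | $d$, reward $0$ | $u$, reward $0$ |
| $u$ | $d$, reward $-1$ | $w$, reward $0$ |
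| $w$ | $d'$, reward $\pm2$ with equal probability | same as *stop* |

A pair $\pi$ that stops at both $s_0$ and $u$ has gap $1$ and $\mathcal S_\pi=\{s_0,u,d\}$. Plays of its frozen games are deterministic, so a fixed number $M$ of inner-loop samples gives accuracy $\epsilon=0.1$ with certainty. With $\eta=0.5$, its test fails.

Let $\alpha_k=1$ when $k$ is a perfect square and $\alpha_k=1/k$ otherwise. Samples are applied in the order drawn, so Step 1 can track their effect on $Q$. It can let any index pass by sampling at $d'$. It can also perform two operations, each with almost surely finitely many samples:

- *Set* both entries at $w$ to a chosen value $\pm2$, by resampling each at square indices until that value appears.
- *Refresh* an entry at $s_0$, $u$ or $d$, by sampling it at non-square indices until these steps sum to at least $1$ and the entry is within $0.1$ of its target.

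In every round, Step 1 does the following.

1. Set $w$ to $-2$, and refresh all entries at $d$, $u$, $s_0$, in this order. Now $Q(s_0,\text{go})\le-1.8$, $Q(s_0,\text{stop})=0$, and $Q(u,\text{stop})\ge-1.1$.
2. Set $w$ to $2$, and refresh $Q(u,\text{go})$. Now $Q(u,\text{go})\le-1.9$.
3. Wait until the next $M$ indices are non-squares whose steps sum to less than $0.01$.

All entries and targets lie in $[-2,2]$, so the inner-loop samples then move each entry by at most $0.04$. The next greedy pair therefore stops at both $s_0$ and $u$. If the initial ties are also broken toward *stop*, the algorithm almost surely runs forever.

Nevertheless, each pair in $\{s_0,u,d\}\times\mathcal A$ receives steps with infinite sum and with sum of squares at most $\sum_{k\ge1}k^{-2}$. The source's Assumptions 2 and 3 thus hold as worded, so item 2 of our Assumption 3 cannot be confined to the tested sets.
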